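# Recovering the Unseen While Exploiting: Anchor-Free Rates for Multi-Robot Task Allocation with Generic Low-Rank Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In zero-knowledge multi-robot task allocation, $m$ robots choose from random size-$c$ menus of $n$ tasks. The rewards have unknown rank $d$, and each robot passively observes a fixed random set of about $k=\rho m$ teammates. Apartsin, Meshulam and Aperstein bound the recovery time by $O((nd/k)\log n)$, assuming non-adaptive exploration and a fully observed anchor block. They leave the rate under exploiting policies open. We determine its worst-case order without an anchor, for generic factors with $c\ge2$, $d\lesssim k\le n$ and $n\gtrsim d\log(2d)$. Under **every policy**, the expected fraction of a robot's row that exact readings leave undetermined after $T\ge nd/k$ rounds is
$$O\big((nd/kT)^{1/(c-1)}+c/n\big)+e^{-k/16}.$$
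Greedy play can attain the first two terms. With exact readings, we also give a communication-free policy that does not know $d$ and, over an infinite mission, mispredicts or acts suboptimally in only $O\big(\frac nk(d+\min\{c,\log k\})\big)$ rounds in expectation. This count is worst-case optimal for $\rho\le1/2$. With Gaussian noise, bounded rewards and a known rank bound, a second policy has team-averaged regret $\tilde O(\sqrt T)$. The guarantees are statistical, and the estimators are not claimed to be computationally efficient.

## 1. Introduction

Consider a robot that has learned enough about its tasks to start choosing well. Its teammates are doing the same, so the outcomes it can watch concentrate on attractive tasks. Unattractive tasks nearly vanish from the stream, although they keep appearing on its menus. The success of the team thus distorts the sample from which each member learns.

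Apartsin, Meshulam and Aperstein [1] introduced this setting as **Zero-Knowledge MRTA** (ZK-MRTA). Their recovery theorem [1, Theorem 2] assumes that a robot has seen a fully observed invertible block of the reward matrix. Given that anchor, an entry is determined when the robot's factor lies in the span of the factors of the visible teammates that engaged the task. Under non-adaptive exploration, this holds for all tasks after $O((nd/k)\log n)$ rounds. Their anytime separation and collective speedup both rest on this bound.

**The gap.** The rate under a strongly exploiting policy is posed as an open problem in [1, Section 7]. In addition, the anchor is assumed rather than produced by the process, and we show that it can be absent with high probability at the stated recovery time. The bound also does not say how many rounds a robot must lose to learning.

**Relation to matrix completion.** Completion theorems usually take the entries to be sampled independently or chosen freely by the learner. Here the menus are random, but the choice within each menu belongs to a teammate with its own goals. Our main tool is a completion lemma that holds for all such choices at once.

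**Contributions.** Items 1–3 concern exact readings and generic factors, in the parameter range (A) of Section 3.

1. We bound the unrecovered fraction under **every policy** by $O((nd/kT)^{1/(c-1)}+c/n)+e^{-k/16}$, and match the first two terms from below (Theorem 1).
2. We give an **anchor-free recovery time** of $O(\frac n{\varepsilon k}(d+\log n))$ for every $\varepsilon$-greedy policy (Theorem 2).
3. We bound the expected number of **imperfect rounds**, those with an inexact prediction or a suboptimal action, by $O(\frac nk(d+\min\{c,\log k\}))$. For $\rho\le1/2$ we prove a matching worst-case lower bound (Theorem 3). As a result, the anytime separation of [1] no longer needs a neighborhood that grows with $\log n$ (Corollary 1).
4. Under **private Gaussian noise**, we prove team-averaged regret $\tilde O(\sqrt{c\hat d\,nT/k})$ for every bounded matrix with a known rank bound $\hat d$, when $k\le n$ (Theorem 4).

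## 2. Related work

**Completion from random entries.** Hariri [2] proved that $O(\mu dn\log n)$ uniform entries suffice for a $\mu$-incoherent matrix with longer side $n$, which is optimal in the worst case (see also [3,4]). The closest result for generic matrices is due to Pimentel-Alarcón, Boston and Nowak [5]. They show that $O(d+\log k)$ random entries per column determine a $k\times n$ matrix when $n\ge(d+1)(k-d)$. The additive form of Theorem 2 is therefore already known for sufficiently wide, uniformly sampled matrices. Our version needs only $n\gtrsim k+d\log(2d)$ and supplies the per-task bound used in Theorem 3.

Recovering a large core and then attaching the remainder is a familiar strategy in rigidity theory [6,7,8] and in completion algorithms [9]. Counting polynomial patterns for low-rank prediction goes back to [10], and rank certification is studied in [11].

**Adaptive sampling and greedy play.** Adaptive completion [12] lets the learner query any entry. Selecting one of $c$ random options is instead the mechanism of Achlioptas processes [13]. Free exploration by greedy play is known in contextual bandits [14]. Our policy ranks unknown tasks first, as R-max does [15]. Our lower bound uses domination in the visibility graph, a notion also used for learning with feedback graphs [16].

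**Low-rank bandits.** Regret bounds for online completion [17,18] use one learner with access to all observations. Theorem 4 adapts inverse-gap weighting [19], in the epoch form of Simchi-Levi and Xu [20], to private views.

***Table 1.*** *Recovery guarantees. The rows for [2] and [5] convert entry counts for a $k\times n$ view into rounds. Our rows assume (A).*

| Result | Choice of entries | Assumption | Guarantee |
|---|---|---|---|
| [1] | non-adaptive | generic, anchor block | full row after $O(\frac nk d\log n)$ |
| [2] | uniform | $\mu$-incoherent | full row after $O(\frac nk\mu d\log n)$, by a convex program |
| [5] | uniform | generic, $n\gtrsim dk$ | full row after $O(\frac nk(d+\log n))$ |
| **Theorem 1** | **any choice from each menu** | generic | unrecovered fraction, tight up to constants and $e^{-k/16}$ |
| **Theorem 3** | Algorithm 1 | generic, rank unknown | $O(\frac nk(d+\min\{c,\log k\}))$ imperfect rounds |

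To our knowledge, Theorems 1 and 3 have no earlier counterpart.

## 3. Problem setting: Zero-Knowledge MRTA

**Reward.** Robot $i$ earns $R_{ij}=\langle p_i,u_j\rangle$ on task $j$, so $R=PU^\top$ with $P\in\mathbb R^{m\times d}$ and $U\in\mathbb R^{n\times d}$. The factors are **generic** if they avoid a Lebesgue-null set specified in Appendix A. Factors with a joint density are generic almost surely.

**Interaction.** In round $t$, each robot $i$ receives an independent uniform $c$-subset $S_{it}\subseteq[n]$ and engages some $a_{it}\in S_{it}$. Let $\mathcal H_t$ be the history through round $t$, including the mask below. A **policy** is any selection rule under which future menus are independent of $\mathcal H_t$. It may be centralized and may know $R$. It is **communication-free** if each robot uses only its own menus, observations and private randomness.

**The observation channel.** The mask entries $M_{i\ell}$, for $\ell\ne i$, are independent Bernoulli$(\rho)$ variables, fixed for the mission, and $M_{ii}=1$. Put
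$$N_i=\{\ell:M_{i\ell}=1\},\qquad \Omega_i(t)=\{(\ell,a_{\ell s}):\ell\in N_i,\ s\le t\}.$$
Robot $i$ sees the cells in $\Omega_i(t)$ and reads their rewards. Readings are exact except in Theorem 4.

**Objective and metric.** A *completion* is a matrix on $N_i\times[n]$ that agrees with $R$ on $\Omega_i(t)$. Task $j$ is **recovered** by robot $i$ if every completion of rank at most $d$ has the value $R_{ij}$ at $(i,j)$. Any minimum-rank completion predicts all recovered tasks correctly, without knowing $d$. Let $B_i(t)$ be the number of unrecovered tasks after round $t$.

A round is **perfect** for a robot if it predicts every offered reward exactly before acting and engages a best offered task. Let $\mathrm{Cost}_i$ count its imperfect rounds over an infinite mission. The **regret** $\mathrm{Reg}_i(T)$ is its total shortfall from the best offered rewards. Anytime **skill** is (earned − random)/(oracle − random), where each term is an expected total reward.

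**Standing assumptions.** Write $k=\rho m$ and $L=\min\{c,\log k\}$. The symbols $A,C,C_0,C_1$ denote absolute constants. Theorems 1–3 assume
$$(P,U)\text{ is generic},\qquad 2\le c\le n,\qquad C_0d\le k\le n,\qquad n\ge6d\log_2(6d).\tag{A}$$

## 4. Method: greedy play with targeted probes

Suppose a robot orders the tasks and takes the highest one offered. It then engages the task in position $r$ from the bottom with probability
$$q_r=\binom{r-1}{c-1}\Big/\binom nc.$$
This holds whether or not the order is correct. Greedy play therefore samples most tasks for free, and only the bottom of the order needs deliberate probes.

With $C_1$ from Theorem 2, define
$$T_0(r)=\Big\lceil4C_1\frac nk(r+L)\Big\rceil,\qquad \theta_t=\frac{2C_1n}{kt}\,\mathbf 1\{t\le nk\}.$$

**Algorithm 1** (run by each robot $i$ in round $t$).

1. Let $\hat r$ be the minimum rank of a completion of $\Omega_i(t-1)$. Call the rank *certified* if $|\Omega_i(t-1)|>\hat r(|N_i|+n)$.
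2. If $t\le nk$, and either the rank is uncertified or $t\le T_0(\hat r)$, engage a uniform offered task and end the round.
3. If the rank is certified, call task $j$ *known* when all minimum-rank completions agree at $(i,j)$. Otherwise, only tasks that $i$ has engaged are known. Score known tasks by their value and all others by $+\infty$. Order the tasks by score, breaking ties by index.
4. Call the task in position $r$ *starved* if $q_r<2\theta_t/n$. With probability $\theta_t$, draw a uniform offered task and engage it if it is starved. This is a *probe*.
5. If no probe was made, engage the highest offered task.

**What the method assumes.** It uses $n$, $c$ and the channel parameter $k$. It needs neither the rank nor the horizon. For generic factors, a certified rank always equals $d$.

**Computational cost.** Steps 1 and 3 involve rank-constrained feasibility problems. We do not give polynomial-time implementations.

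## 5. Theory: recovery under exploitation

We first show why the anchor needs replacing, then give its replacement and the main theorems. The proofs are in Appendices A and B.

**Proposition 1 (anchors can be absent).** For $k\ge1$ and any policy, $\Omega_i(T)$ contains a full $d\times d$ block with probability at most $2(kn)^d(cT/n)^{d^2}$.

Fix $c$ and $d\ge4$, and take $k=\sqrt n$. At $T=O((nd/k)\log n)$ this probability tends to zero, so the anchor hypothesis of [1] fails.

**Lemma 1 (a core survives every selection).** Let the factors be generic, with $n\ge6d\log_2(6d)$. Fix a set $I$ of $K$ robots, where $20d\le K\le n$. Give each robot $h$ independent uniform menus of size $b$, where
$$1\le b\le n/96,\qquad Kh\ge A^b d(K+n).$$
With probability at least $1-2\exp(-96^{-b}Kh/5)$, the following holds for all $\Omega\subseteq I\times[n]$ that contain a cell from every menu. There is a **core** $I^*\times J^*$, with $|I^*|\ge3K/4$ and $|J^*|\ge3n/4$, on which every matrix of rank at most $d$ that agrees with $R$ on $\Omega$ equals $R$.

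**Theorem 1 (recovery under every policy).** Assume (A), and let $T\ge nd/k$.

**(a)** For every policy and every robot $i$,
$$\frac{\mathbb E B_i(T)}n\le C\left[\Big(\frac{nd}{kT}\Big)^{1/(c-1)}+\frac cn\right]+e^{-k/16}.$$

**(b)** If all robots always take the highest offered task in one fixed common order, then
$$\frac{\mathbb E B_i(T)}n\ge\frac1{14}\left[\Big(\frac{nd}{kT}\Big)^{1/(c-1)}+\frac cn\right].$$

Let $\mathcal O$ be the set of factors for which all robots rank the tasks in the same strict order. It is open, and it contains the point $p_i=e_1$, $u_j=je_1$. On $\mathcal O$, zero-regret play is an instance of (b). Perfect exploitation is thus essentially the slowest way to recover the row. Even so, the collective speedup survives, because time enters only through the product $kT$.

**Theorem 2 (recovery with exploration).** Assume (A). Suppose that, given $\mathcal H_{t-1}$, the actions in round $t$ are independent and
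$$\Pr(a_{\ell t}=j\mid\mathcal H_{t-1})\ge\varepsilon_t/n\qquad\text{for all }\ell,j,$$
where the $\varepsilon_t\in[0,1]$ are deterministic. If $\lambda=\frac kn\sum_{t\le T}\varepsilon_t\ge C_1d$, then for every robot $i$ and every fixed $J\subseteq[n]$,
$$\Pr(\text{some task in }J\text{ is unrecovered by }i\text{ at time }T)\le e^{-k/16}+5|J|e^{-\lambda/C_1}.$$

An $\varepsilon$-greedy robot therefore recovers its whole row after $O(\frac n{\varepsilon k}(d+\log\frac n\delta))$ rounds, except with probability $\delta+e^{-k/16}$, when its teammates are also $\varepsilon$-greedy. Theorems 1 and 2 concern the observation pattern. They therefore also cover patterns generated by SwarmCF, the policy of [1], when it acts on noisy readings.

**Theorem 3 (the optimal number of imperfect rounds).** Assume (A) and exact readings.

**(a)** Under Algorithm 1, every robot satisfies
$$\mathbb E\,\mathrm{Cost}_i\le C\,\frac nk\big(d+\min\{c,\log k\}\big).$$

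**(b)** Fix any policy. Let each robot's predictions be a measurable function of its readings, an independent random seed, and a discrete record. The record may include the mask, past and current menus, past actions, and arbitrary finite messages. For almost every $(P,U)$, every robot has $\mathbb E\,\mathrm{Cost}_i\ge nd/(8k)$. If $\rho\le1/2$, then for almost every $(P,U)\in\mathcal O$,
$$\frac1m\sum_i\mathbb E\,\mathrm{Cost}_i\ge\frac1C\,\frac nk\big(d+\min\{c,\log k\}\big).$$

The term $d$ pays for the coordinates of each task. The term $\log k$ is the price of private views, since a task's engagers must be visible to nearly everyone. Small menus cap this price at $c$, because they occasionally force robots onto unattractive tasks.

**Corollary 1 (anytime skill).** Assume (A), exact readings and $|R_{ij}|\le1$. Suppose the oracle's expected advantage over random choice for robot $i$ is at least $g>0$ per round. Then Algorithm 1 gives that robot anytime skill at least $1-2Cn(d+L)/(gkT)$.

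By [1, Theorem 1(a)], structure-free learners have skill at most $cT/(2n)$. For constant $g$, there is consequently a horizon at which that bound tends to $0$ and our skill tends to $1$ whenever $k=\omega(c(d+L))$. The condition in [1] is $k=\omega(cd\log n)$. For fixed $c$ and $d$, any diverging $k\le n$ now suffices.

**Theorem 4 (private noise).** Let $|R_{ij}|\le1$, $\operatorname{rank}R\le\hat d\le n$, $0<k\le n$ and $T\ge2$. Suppose readings carry independent centered Gaussian noise of known variance at most $1$. There is a communication-free policy, given $m,n,c,\rho,\hat d,T$, such that
$$\frac1m\sum_i\mathbb E\,\mathrm{Reg}_i(T)\le C\sqrt{c\,\hat d\,\frac nk\,T\log(mnT)}.$$

Theorem 4 needs no genericity, anchor or conditioning assumption. The noisy bounds of [1] take the teammates' factors, or the error in estimating them, as given.

## 6. Discussion, limitations, and future work

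**What the results say.** Exploitation can slow recovery from exponential to polynomial decay. Random menus prevent anything worse, down to a floor of order $c/n+e^{-k/16}$. Probing only the starved tasks repairs the slowdown at an optimal cost when $\rho\le1/2$.

**Limitations.** Theorems 1–3 concern exact identification. They give no numerical stability bound, and their constants are large. Theorem 3(b) bounds imperfect rounds and is not a lower bound on regret. Theorem 4 is a team average, and we do not claim that it is tight. We do not analyze alternating least squares or capacity contention, and we report no experiments.

**Future work.** The main remaining questions are whether efficient decoders attain Theorems 1 and 3, and whether Theorem 1 has a stable version under noise.

## 7. Conclusion

For generic low-rank rewards in the range (A), recovery from a privately masked stream needs no anchor, and its worst-case rate over all policies has exponent $1/(c-1)$. With exact readings and targeted probes, each robot expects only $O(\frac nk(d+\min\{c,\log k\}))$ imperfect rounds, however long the mission lasts.

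## Appendix A. Proofs of the main results

We choose $A$, then $C_1$, then $C_0$ sufficiently large. We use Chernoff's bound in the following form: if $Y$ is a sum of independent indicators with mean at least $\mu$, then $\Pr(Y\le\mu/2)\le e^{-\mu/8}$. In particular, with $K=\lceil k/4\rceil$, a robot sees at least $K$ teammates except with probability $e^{-k/16}$.

A uniform $b$-subset of $[n]$ lies inside a given $s$-set with a probability $\pi$ satisfying
$$\big((s-b+1)_+/n\big)^b\le\pi\le(s/n)^b.\tag{1}$$

We also use the zero-pattern bound [21]: over any field, $s$ polynomials of degree at most $2$ in $D$ variables have at most $\binom{2s+D}D$ distinct patterns of zeros.

### A.1 Genericity

The factors are generic if they satisfy the three properties below. Each property is a finite list of conditions, and we show that each condition holds almost everywhere.

**(G1)** *Any $d$ rows of $P$, and any $d$ rows of $U$, are independent.* This is the nonvanishing of finitely many determinants.

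**(G2)** *Let $N\subseteq[m]$, $\Omega\subseteq N\times[n]$ and $r<d$. If $|\Omega|>r(|N|+n)$, then no matrix of rank at most $r$ agrees with $R$ on $\Omega$.*

Let $Y_s\subseteq\mathbb R^\Omega$ consist of the restrictions of matrices of rank at most $s$. Let $V$ be the Zariski closure of $Y_r$. Its dimension is at most $r(|N|+n)$, so it is proper.

Suppose $Y_{r+1}\subseteq V$. Then $Y_r+y\subseteq V$, and hence $V+y\subseteq V$, for every $y\in Y_1$. Sums of elements of $Y_1$ fill $\mathbb R^\Omega$, which is a contradiction. So some polynomial vanishes on $V$ but not identically on $Y_d$. Evaluated at $R|_\Omega$, it is a nonzero polynomial in $(P,U)$.

**(G3)** *Let $I_0$ be a set of $3d$ rows, and let $W$ be the column space of $P_{I_0}$. Take $3d$ disjoint nonempty groups of columns. Assign each of these columns a set $E_j\subseteq I_0$ with $|E_j|\le d$, so that the sets within each group have empty intersection. If a $d$-dimensional subspace $Q\subseteq\mathbb R^{I_0}$ satisfies*
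$$P_{I_0}u_j\in Q+\mathbb R^{E_j}\qquad\text{for all these }j,\tag{2}$$
*then $Q=W$.* Here $\mathbb R^{E}$ denotes the vectors supported on $E$.

Fix $P$ satisfying (G1), and suppose $\dim(Q\cap W)=d-e$ with $e\ge1$. Put $Q_j=Q\cap(W+\mathbb R^{E_j})$.

We claim that the spaces $Q_j$ of one group intersect in $Q\cap W$. Suppose $q=x_j+y_j$ throughout the group, with $x_j\in W$ and $y_j\in\mathbb R^{E_j}$. Each difference $x_j-x_{j'}$ lies in $W$ and has at least $d$ zero coordinates, so it vanishes by (G1). The $y_j$ therefore coincide. Their common support is empty, so $q\in W$. The claim gives $\sum_j\operatorname{codim}_Q Q_j\ge e$ in every group.

By (G1), $\dim(W+\mathbb R^{E_j})=d+|E_j|\ge\dim(Q+\mathbb R^{E_j})$. Hence (2) confines $u_j$ to a subspace of codimension
$$\dim(Q+W+\mathbb R^{E_j})-\dim(Q+\mathbb R^{E_j})\ \ge\ \operatorname{codim}_Q Q_j.$$
For fixed $Q$, the matrices $U$ satisfying (2) thus have codimension at least $3de$.

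The subspaces $Q$ with this value of $e$ form a semialgebraic set of dimension at most $e(d-e)+2de<3de$. To see this, choose $Q\cap W$ first and then $Q/(Q\cap W)$. The pairs $(Q,U)$ satisfying (2) therefore have dimension below $nd$, and their projection to $U$ is null. Fubini's theorem gives (G3).

*Remark:* treating each generic column as a constraint on the column space follows [5]. The grouping makes the number of constraints grow with $e$, which keeps the dependence on $d$ linear.

### A.2 Proposition 1

Fix a robot and $d$ tasks. There are $T^d$ ways to assign each task a round in which it is offered, and each assignment has probability at most $(c/n)^d$. Menus of different robots are independent, so a fixed block is entirely offered with probability at most $(cT/n)^{d^2}$.

There are at most $n^d$ column sets. The expected number of visible row sets is $\binom{m-1}d\rho^d+\binom{m-1}{d-1}\rho^{d-1}\le2k^d$. The mask is independent of the menus, so a union bound finishes the proof. ∎

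### A.3 Lemma 1

Put $D=d(K+n)$, $\nu=Kh$ and $\beta=96^{-b}$. Regard each menu as a set of cells in its robot's row. Let $\mathcal F$ consist of the following subsets of $I\times[n]$:

- the supports of $X-R$, for matrices $X$ of rank at most $d$;
- the rectangles $I'\times J'$ with at most $D$ cells deleted.

*Step 1: with the stated probability, every $F\in\mathcal F$ of density at least $1/48$ contains a whole menu.*

Draw an independent copy of every menu. For a fixed such $F$, inequality (1) and convexity across rows show that the expected number of copies inside $F$ is at least $\beta\nu$. With probability at least $1/2$, at least $\beta\nu/2$ copies lie inside it. The failure probability is therefore at most twice the probability that some $F\in\mathcal F$ contains no original menu and at least $\beta\nu/2$ copies.

Condition on the unordered pairs of menus, and swap each pair independently with probability $1/2$. For each trace of $\mathcal F$ on the at most $2b\nu$ cells involved, the event has probability at most $2^{-\beta\nu/2}$. With $x=\nu/D$, the number of traces is at most
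$$\binom{4b\nu+D}D+2^{K+n}\binom{2b\nu+D}D\le(41bx)^D.$$
The first term is the zero-pattern bound, since the entries of $X$ are quadratic in $D$ factor coordinates. For $x\ge A^b$ we have $\log(41bx)\le13\sqrt{bx}\le\beta x/10$. The failure probability is thus at most $2e^{-\beta\nu/5}$.

From now on, assume the conclusion of Step 1. Every admissible $\Omega$ then meets every $F\in\mathcal F$ of density at least $1/48$.

*Step 2: each completion is correct on a large block.*

Let $X$ have rank at most $d$ and agree with $R$ on $\Omega$. By Step 1 it has fewer than $Kn/48$ errors. Call a row *light* if it has at most $n/12$ errors. At least $3K/4$ rows are light.

Choose a set $I_0$ of $3d$ light rows, and let $E_j\subseteq I_0$ be the error positions in column $j$. Since $\sum_j|E_j|\le dn/4$, the set $J_0=\{j:|E_j|\le d\}$ has at least $3n/4$ elements.

We build the groups of (G3) greedily from $J_0$. While at least $n/4$ columns of $J_0$ are unused, each row belongs to $E_j$ for at most a third of them. By averaging, some unused column at least halves the current intersection. A group therefore needs at most $\log_2(6d)$ columns. All $3d$ groups use at most $n/2$ columns, so the construction finishes.

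Apply (G3) to a $d$-dimensional space containing the columns of $X_{I_0}$. It shows that these columns lie in $W$. For $j\in J_0$, the error vector lies in $W$ and has at least $d$ zeros, so it vanishes. Thus $X=R$ on the rank-$d$ block $I_0\times J_0$.

Two rank factorizations of this block differ by an invertible change of basis. We may therefore write $X_{\ell j}=\langle p'_\ell,u'_j\rangle$, with $p'_\ell=p_\ell$ on $I_0$ and $u'_j=u_j$ on $J_0$. Put
$$I_X=\{\ell:p'_\ell=p_\ell\},\qquad J_X=\{j:u'_j=u_j\}.$$
Every light row has at least $d$ correct entries in $J_0$, so it belongs to $I_X$ by (G1). Hence $|I_X|\ge3K/4$ and $|J_X|\ge3n/4$.

*Step 3: the blocks share a core.*

Call $(I',J')$ *closed* if no row outside $I'$ has $d$ observed cells in $J'$, and no column outside $J'$ has $d$ observed cells in $I'$. Define its *defect* as $\max\{1-|I'|/K,\,1-|J'|/n\}$. By (G1), every $(I_X,J_X)$ is closed. Intersections of closed pairs are closed, and the defect is subadditive under intersection.

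No closed pair has defect in $(1/4,1/2]$. Otherwise, one of $(I\setminus I')\times J'$ and $I'\times([n]\setminus J')$ would have area above $Kn/8$ and at most $D$ observed cells. Deleting these cells leaves a member of $\mathcal F$ disjoint from $\Omega$. Since $D\le Kn/10$, its density is at least $1/40$, contradicting Step 1.

Now intersect the finitely many closed pairs of defect at most $1/4$, one at a time. Each step gives defect at most $1/2$, and hence at most $1/4$. The final pair is contained in every $(I_X,J_X)$ and is the required core. ∎

*Remark:* Step 1 is the double-sampling argument for $\varepsilon$-nets [22]. Applying it to whole menus removes all dependence on the policy.

We record two consequences of (G1) for later use.

**Attachment.** Suppose $\Omega_i(t)$ determines a core $I^*\times J^*$. If robot $i$ has engaged $d$ tasks of $J^*$, and $d$ robots of $I^*$ have engaged $j$, then $j$ is recovered. Indeed, factor any completion of rank at most $d$ so that its factors are the true ones on the core. The observed cells then force $p'_i=p_i$ and $u'_j=u_j$.

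**Obstruction.** Call $j$ *uncovered* for $i$ if $i$ has not engaged it and fewer than $d$ visible teammates have. Some vector $v$ is then orthogonal to those teammates' factors and has $\langle p_i,v\rangle\ne0$. Moving $u_j$ along $v$ changes $R_{ij}$ and none of the entries in $\Omega_i(t)$. So an uncovered task is unrecovered.

### A.4 Theorem 1

Put $\tau=kT/(nd)$.

*(a)* We may assume $c\le n/96$ and $\tau\ge(24A)^c$, since otherwise the bound exceeds $1$ for large $C$. Except with probability $e^{-k/16}$, robot $i$ sees $K=\lceil k/4\rceil$ teammates. Condition on such a mask, and let $I$ be the first $K$ of them. Put $h=\lfloor T/2\rfloor$ and $\beta=96^{-c}$. Then
$$Kh\ge nd\tau/12,\qquad h\ge d\tau/3.$$

*The core and the robot's own row.* Lemma 1 applies to the first $h$ rounds. When it succeeds, it gives an $\mathcal H_h$-measurable core. While $i$ has engaged fewer than $d$ tasks of $J^*$, its next menu consists of new tasks of $J^*$ with probability at least $\beta$, by (1). Since $\beta h\ge2d$, robot $i$ has engaged $d$ such tasks by time $T$, except with probability $e^{-\beta h/8}$.

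These two failures have total probability at most
$$\min\{1,3e^{-\beta\tau/24}\}\le\big(72/(\beta\tau)\big)^{1/(c-1)}\le72\cdot96^2\,\tau^{-1/(c-1)}.$$

*The columns.* Condition on $\mathcal H_h$, on the event that the core exists. Let $n_j(t)$ count the robots of $I^*$ that have engaged $j$, and define
$$w_t=\frac1{2dn}\sum_j(2d-n_j(t))_+.$$
This quantity is nonincreasing and at most $1$. At most $2nw_t$ tasks have $n_j(t)<d$.

Suppose $w_t\ge32c/n$, and let $Z=\{j:n_j(t)<2d\}$. Then $|Z|\ge nw_t$. Fewer than $4d$ robots of $I^*$ have engaged more than half of $Z$, so at least $K/2$ have not. For each of the latter, fix $s=\lfloor nw_t/16\rfloor$ tasks of $Z$ that it has not engaged. Call the robot *forced* if its next menu lies in that set. By (1), the probability $\pi$ of being forced satisfies
$$(w_t/32)^c\le\pi\le(s/n)^c.$$

Given one forced menu, the probability that another forced menu meets it is at most
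$$K\pi c^2/s\le c^2(s/n)^{c-1}\le c^2\,16^{1-c}\le1/4.$$
Each forced menu that is disjoint from the other forced menus lowers $2dnw_t$ by one, whatever the policy selects. Therefore, for all values of $w_t$,
$$\mathbb E[w_{t+1}\mid\mathcal H_t]\le w_t-\alpha\,(w_t-32c/n)_+^c,\qquad \alpha=\frac{3K}{16dn}\,32^{-c}.$$

Put $y_t=\mathbb E[w_t\mid\mathcal H_h]-32c/n$. Jensen's inequality gives $y_{t+1}\le y_t-\alpha(y_t)_+^c$. If $y_T>0$, convexity of $y^{1-c}$ gives
$$y_{t+1}^{1-c}\ge y_t^{1-c}+(c-1)\alpha\qquad(h\le t<T).$$
Since $\alpha(T-h)\ge\tau32^{-c}/64$, we obtain $y_T\le64\cdot32^2\,\tau^{-1/(c-1)}$. Outside the failure events, attachment gives $B_i(T)\le2nw_T$, which proves (a).

*(b)* Let $s=\lfloor n(4\tau)^{-1/(c-1)}\rfloor$. One of the bottom $s$ tasks is engaged only when the whole menu lies among them. Covering a task requires one engagement by $i$ or $d$ by its visible teammates. The expected number of covered tasks among the bottom $s$ is therefore at most
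$$(1+k/d)\,T(s/n)^c\le2s\tau(s/n)^{c-1}\le s/2.$$
The bottom $c-1$ tasks are never engaged. By the obstruction, $\mathbb EB_i(T)\ge\max\{s/2,c-1\}$. Finally,
$$n\tau^{-1/(c-1)}+c\le4(s+1)+c\le4s+6(c-1)\le14\,\mathbb EB_i(T).\qquad∎$$

*Remark:* a deficient fraction $w$ of the tasks captures a whole menu with probability about $w^c$. This is the source of the exponent $1/(c-1)$.

### A.5 Theorem 2

Each conditional action law is a mixture with weight $\varepsilon_t$ on the uniform distribution. We can therefore construct the process from independent Bernoulli$(\varepsilon_t)$ coins and independent uniform tasks, all independent of the mask. When a coin succeeds, the robot engages its uniform task. Otherwise its action follows the residual law. The other variables of the round are then drawn conditionally on the actions.

Put $\Lambda=n\lambda/k\ge\lambda$ and $h=\lfloor\Lambda/4\rfloor\ge\Lambda/5$. Call a robot *active* if at least $2h$ of its coins succeed. Robots are active independently, each with probability at least $1-e^{-\lambda/8}$. Except with probability $e^{-\lambda/8}+e^{-k/16}$, robot $i$ is active and sees $K=\lceil k/4\rceil$ active teammates. Condition on such a mask and coins.

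We have $Kh\ge n\lambda/20\ge Ad(K+n)$. Apply Lemma 1 with $b=1$ to the first $h$ uniform draws of these teammates. It gives a core except with probability $2e^{-\lambda/9600}$.

The uniform draws of robot $i$ are independent of this core. Until it has $d$ distinct tasks of $J^*$, each draw supplies a new one with probability at least $1/2$. It fails to obtain $d$ of them with probability at most $e^{-h/16}\le e^{-\lambda/80}$.

Fix $j$, and put $K'=|I^*|$ and $x=h/n$. Then $K'\ge2d$ and $K'x\ge3\lambda/80\ge10d$. In their next $h$ uniform draws, the robots of $I^*$ engage $j$ independently, each with probability at least $1-e^{-x}$. Fewer than $d$ do so with probability at most $e^{-K'x/40}$:

- For $x\le4$, use Chernoff's bound and $1-e^{-x}\ge x/5$.
- For $x>4$, a union bound gives $2^{K'}e^{-K'x/2}\le e^{-K'x/4}$.

Attachment and a union bound over $J$ complete the proof. ∎

### A.6 Theorem 3 and Corollary 1

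*(a)* Write $T_0=T_0(d)$ and $T_1=\lfloor nk\rfloor$. For large $C_0$ we have $T_0\le n/2$. By (G2), a certified rank equals $d$, so all robots act uniformly through round $T_0$.

For $t>T_0$ we have $\theta_t\le T_0/(2t)\le1/2$. A starved task is engaged with probability at least $\theta_t/n$. Any other task is engaged with probability at least $(1-\theta_t)q_r\ge\theta_t/n$. Uniform play also meets this bound.

Theorem 2 therefore applies, with $\varepsilon_t=1$ through round $T_0$ and $\varepsilon_t=\theta_t$ afterwards. For $T_0\le t\le T_1$, its parameter satisfies $\lambda\ge4C_1(d+L)+2C_1\log\frac{t+1}{T_0+1}$. Hence
$$\frac{\mathbb EB_i(t)}n\le e^{-k/16}+5e^{-4L}\Big(\frac{T_0+1}{t+1}\Big)^2.\tag{3}$$
The first $T_0$ rounds are within the claimed bound. Later imperfect rounds have three sources.

*Late certification.* Let $\mathcal G$ be the event $|\Omega_i(T_0)|>d(|N_i|+n)$. On $\mathcal G$, the rank is certified in every later round. Each initial draw is a new cell with probability at least $1/2$. If $|N_i|\ge k/4$, Chernoff's bound gives
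$$|\Omega_i(T_0)|>|N_i|T_0/4\ge d(|N_i|+n)$$
except with probability $e^{-k/16}$. Thus $\Pr(\mathcal G^c)\le2e^{-k/16}$.

After round $T_1$, every imperfect round engages a task that is new to the robot. So $\mathrm{Cost}_i\le nk+n$ always, and $\mathcal G^c$ contributes $O(n/k)$ in expectation.

*Probes.* We have $q_r\ge\frac cn((r-c+1)_+/n)^{c-1}$. At most $c+n\theta_t^{1/(c-1)}$ tasks are therefore starved. The expected number of probes is at most
$$\sum_{T_0<t\le T_1}\frac{2C_1n}{kt}\min\Big\{1,\ \frac cn+\Big(\frac{T_0}t\Big)^{1/(c-1)}\Big\}.$$
Over this range, $\sum1/t\le2\log k$ and $\sum t^{-1}(T_0/t)^{1/(c-1)}\le c-1$. The two arguments of the minimum give $O(\frac nk\log k)$ and $O(\frac nkc)$. The sum is thus $O(nL/k)$.

*Unrecovered offers.* On $\mathcal G$, any remaining imperfect round offers an unrecovered task and has no probe. The robot then engages an unrecovered task, which becomes recovered. At most $B_i(t)$ such rounds occur after time $t$.

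If $L=\log k$, inequality (3) gives $\mathbb EB_i(T_0)=O(n/k)$. If $L=c\le\log k$, the expected number of these rounds is at most
$$\sum_{t=T_0}^{T_1-1}\frac{c\,\mathbb EB_i(t)}n+\mathbb EB_i(T_1)=O\big(cnke^{-k/16}+ce^{-4c}T_0+n/k^2\big)=O(T_0).$$
This proves (a).

*(b)* Include the mask and the past actions in the record. Fix a seed and a record in which $j$ is uncovered for $i$. Along each line given by the obstruction, the prediction is constant while $R_{ij}$ varies injectively. The prediction is therefore correct only on a null set of factors. There are countably many records. By Fubini's theorem, for almost every $(P,U)$, **almost surely every round that offers an uncovered task is imperfect**.

After $t$ rounds, the expected number of tasks covered for $i$ is at most $t(1+k/d)\le2tk/d$. For $0\le t\le nd/(4k)$, round $t+1$ is thus imperfect with probability at least $1/2$. This gives $\mathbb E\,\mathrm{Cost}_i\ge nd/(8k)$.

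Now let $\rho\le1/2$ and $(P,U)\in\mathcal O$. If $L$ is bounded by an absolute constant, the preceding bound suffices. We may therefore assume that $L\ge3200$ and that $k$ is large. Put
$$a=\Big\lfloor\frac L{16\rho}\Big\rfloor,\qquad H=\Big\lfloor\frac nke^{L/4}\Big\rfloor.$$
Then $L/(32\rho)\le a\le m/2$.

*Small sets of robots are missed by many observers.* Fix a set of $a$ robots. Each robot outside it sees none of its members with probability $(1-\rho)^a\ge e^{-L/8}$, independently. At least $me^{-L/8}/4$ robots miss the set, except with probability $\exp(-mk^{-1/8}/16)$. Moreover,
$$\log\binom ma\le m\,\frac{\log k\,\log(ek)}k\le\frac{mk^{-1/8}}{32}.$$
With probability at least $7/8$, every set of at most $a$ robots is therefore missed by at least $me^{-L/8}/4$ robots outside it.

*Unattractive tasks have few engagers.* Call the bottom $\lfloor n/2\rfloor$ tasks *low*. Let $Z$ count the team's imperfect rounds through time $H$. Let $G$ count the menus through time $H$ that consist entirely of low tasks. Every engagement of a low task is counted by $Z$ or by $G$. Since $c\ge L$,
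$$\mathbb EG\le mH2^{-c}\le n/\rho\le an/100.$$

Suppose $\mathbb EZ\le an/100$. By Markov's inequality, $G+Z\le an/5$ with probability at least $9/10$. In that case, at least $n/4$ low tasks have at most $a$ engagers through time $H$.

With probability at least $3/4$, there are then at least $nme^{-L/8}/16$ uncovered pairs before every round up to $H$. Each new menu is independent of the pairs uncovered so far. Hence
$$\mathbb EZ\ge\frac{3mH}{64}e^{-L/8}\ge\frac{3n}{128\rho}e^{L/8}>\frac{an}{100},$$
which is a contradiction. So $\mathbb EZ\ge nL/(3200\rho)$. Dividing by $m$ and combining with the first bound proves (b). ∎

*Corollary 1.* Each imperfect round loses at most $2$, and the denominator of the skill is at least $gT$. The claim follows from part (a). ∎

## Appendix B. The regret bound under private noise (Theorem 4)

Teammates' actions depend on the mask, so a robot's neighborhood cannot simply be treated as a fresh random sample. We restore independence by reserving a separate random part of the mask for each epoch.

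**The policy.** Each robot adds private noise so that all its readings have variance $1$. Use epochs $s=1,\dots,s_*$ of lengths $2^s$, where $s_*=\lceil\log_2T\rceil$. Together they cover the horizon. Put
$$\Gamma=\log(mnT),\qquad \rho_s=\frac\rho4\,2^{-(s_*-s)/2},\qquad \delta_s=\frac{\hat dn\Gamma}{\rho_sm2^s},\qquad \gamma_s=\sqrt{c/\delta_s}.$$

Robot $i$ privately draws sets $N_i^s\subseteq N_i\setminus\{i\}$ whose membership indicators are unconditionally independent Bernoulli$(\rho_s)$. This is possible because $\rho'=1-\prod_s(1-\rho_s)\le\rho$. It keeps each visible teammate with probability $\rho'/\rho$, and then draws that teammate's membership vector conditioned to be nonzero.

For each row set $V$, fix a finite family $\mathcal X_V$ of matrices with entries in $[-1,1]$. It must approximate every $[-1,1]$-valued matrix of rank at most $\hat d$ within $1/(mT)$ entrywise. We can arrange that $\log|\mathcal X_V|=O(\hat d(|V|+n)\Gamma)$. Indeed, a maximal minor and Cramer's rule give a factorization with entries in $[-1,1]$. Round these factors to a grid and clip their product.

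Start with the row estimate $f_{i1}=0$. In epoch $s$, on menu $S$, put $\hat g_s(j)=\max_Sf_{is}-f_{is}(j)$. Choose each task other than a fixed maximizer with probability $1/(c+\gamma_s\hat g_s(j))$, and give the maximizer the remaining probability.

At the end of the epoch, take $V=N_i^s\cup\{i\}$. Fit least squares over $\mathcal X_V$ to that epoch's readings from $V$, with a fixed rule for ties. Let $f_{i,s+1}$ be row $i$ of the fit.

**Estimation.** Condition on all the estimates $f_{\ell s}$. They are independent of the sets $N_i^s$. The engagements in epoch $s$ are now independent, with some law $\pi_\ell$ for robot $\ell$. For a fixed $V$, put
$$\Phi(X)=2^s\sum_{\ell\in V}\|X_\ell-R_\ell\|^2_{L^2(\pi_\ell)},$$
and let $\Psi(X)$ be the empirical squared loss of $X$ minus that of $R$.

At a cell with error $\Delta\in[-2,2]$ and noise $\eta$,
$$\mathbb E_\eta\, e^{-(\Delta^2-2\eta\Delta)/4}=e^{-\Delta^2/8}\le1-\Delta^2/16.$$
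Thus $\mathbb Ee^{\Phi(X)/16-\Psi(X)/4}\le1$. Sum over $\mathcal X_V$, apply Jensen's inequality, and compare the fit $\hat X$ with the approximant of $R$. This gives
$$\mathbb E\Phi(\hat X)\le16\log|\mathcal X_V|+8.$$

Let $e(V,\ell)$ be the expected squared $L^2(\pi_\ell)$ error in row $\ell$ of this fit. It does not depend on which robot performs the fit. If $V$ is a Bernoulli$(\rho_s)$ subset of $[m]$, then $N_i^s\cup\{i\}$ has the law of $V$ given $i\in V$. Since $\rho_sm\le n$,
$$\frac1m\sum_i\mathbb E\,e(N_i^s\cup\{i\},i)=\frac1{\rho_sm}\,\mathbb E\sum_{\ell\in V}e(V,\ell)=O(\delta_s).\tag{4}$$

**Regret.** Fix a robot and a menu $S$, with true reward gaps $g(j)$. Define
$$z_s=\max_{j\in S}\big(|f_{is}(j)-R_{ij}|-g(j)/4\big)\ge0.$$
Then $z_1\le1$ and
$$\tfrac34g(j)-2z_s\le\hat g_s(j)\le\tfrac54g(j)+2z_s.$$
The expected regret on this menu is therefore at most $\frac43(c/\gamma_s+2z_s)$.

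Let $v_s$ be the mean squared error of $f_{i,s+1}$ under the epoch-$s$ choice probabilities on $S$. Every $j\in S$ has probability at least $1/(c+\gamma_s\hat g_s(j))$, so
$$|f_{i,s+1}(j)-R_{ij}|\le\sqrt{v_s\big(c+\gamma_s\hat g_s(j)\big)}\le\tfrac18\big(\hat g_s(j)+c/\gamma_s\big)+2\gamma_sv_s.$$
It follows that $z_{s+1}\le z_s/4+\omega_s$, where $\omega_s=c/\gamma_s+2\gamma_sv_s$. Summing gives $\sum_s2^sz_s\le4+4\sum_s2^s\omega_s$.

By (4), the expectation of $\omega_s$, averaged over menus and robots, is $O(\sqrt{c\delta_s})$. The team-averaged regret is thus
$$O\Big(1+\sum_{s\le s_*}2^s\sqrt{c\delta_s}\Big)=O\Big(\sqrt{\frac{c\hat dn\Gamma\,2^{s_*}}k}\ \sum_{s\le s_*}2^{-(s_*-s)/4}\Big)=O\Big(\sqrt{\frac{c\hat dnT\Gamma}k}\Big).\qquad∎$$

*Remark:* the least-squares inequality is standard, and the regret recursion adapts [20]. Splitting the mask is what makes identity (4) valid for an adaptive team.
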